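# Nonparametric regression under strong mixing: optimal uniform rates outside small sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{(X_j,Y_j)\}$ be strictly stationary, with $X_j\in\mathbb R^p$, and let $r(x)=\mathrm E[\phi(Y)\mid X=x]$. Suppose that the strong mixing coefficients satisfy $\sum n^{a-1}\alpha(n)<\infty$ for some $a\ge1$. Suppose also that, near a compact set $J$, the density of $X$ is bounded away from $0$ and $\infty$, $\phi(Y)$ has a bounded conditional moment of order $s>1$, and $r$ is Hölder of known order $\beta$. For $0\le d\le p$, put
$$\frac1{\gamma_d}=\max\Big\{2,\ \frac{s}{s-1}\Big(1+\frac1a\Big)\Big\}+\frac1\beta\Big(p+\frac{p-d}{a}\Big).$$
A median of local polynomial estimates, not depending on $a$, $s$ or $d$, converges almost surely at the rate $(\log n/n)^{\gamma_d}$, uniformly on $J$ outside a set of arbitrarily small $d$-dimensional Hausdorff content. This set is determined by the law of the sequence, and is empty for $d=0$. If $J$ has interior points, no estimate has a better rate over this class when $0<d\le p$, and at most the logarithm can be saved when $d=0$.

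*AMS Subject Classifications:* Primary 62G08; Secondary 62G20, 60G10, 28A78.

*Keywords:* nonparametric regression; strong mixing; uniform rates; Hausdorff content; exceptional sets.

## 1. Introduction

Let $Z_j=(X_j,Y_j)$, $j\ge1$, be strictly stationary, with values in $\mathbb R^p\times\mathbb R^q$, and let $\phi(Y_1)$ be an integrable real random variable. The aim is to estimate $r(x)=\mathrm E[\phi(Y_1)\mid X_1=x]$ uniformly on a compact set $J$, with probability one. Predicting a time series from its last $p$ values is a special case.

Roussas [13, Theorem 4.1] proved that the kernel ratio estimate $r_n$ satisfies $\psi_n\sup_J|r_n-r|\to0$ a.s. He assumed Lipschitz smoothness, a moment of order $s$, summable strong mixing coefficients, and a further restriction (A3) on these coefficients. His norming factors satisfy $\psi_n=o(n^{(s-2)/(2s(p+1))})$.

Later work, notably [5, 9, 3], reaches the rate of independent observations when the mixing is fast enough and the joint laws of pairs of observations are suitably controlled. That rate is $(\log n/n)^{\beta/(2\beta+p)}$ for smoothness $\beta$ [14]. Hansen [3], for example, requires bounded pair densities, $s>2$, and a mixing exponent that grows with $p$. For absolutely regular sequences, see also [2].

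No condition on pair densities is made in [13], and none is made in the theorems below. The sequence may then remain for a long time in a small cube, which inflates the variance of a local average; compare the pointwise bounds of Johannes and Subba Rao [4]. The starting point of this paper is that summable mixing leaves room for only a few such cubes, even when cubes of all sizes are counted together. Under the assumptions summarized in the abstract, this yields a scale of optimal rates indexed by $d$.

* For $d=0$, the convergence is uniform on all of $J$. Condition (A3) is dropped, every $s>1$ is allowed, and the exponent exceeds that of [13].
* For $d=p$, only a set of arbitrarily small Lebesgue measure is removed. The rate of independent observations is attained if $s(1-1/a)\ge2$. For bounded $\phi$, summable mixing suffices.
* The intermediate values determine the least worst-case Hausdorff dimension of the set on which a given rate $n^{-\delta}$ fails.

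To my knowledge, the description by Hausdorff content and the matching lower bounds are new. The estimate used is not $r_n$ itself; Remark 4.3 shows why.

Several tools are borrowed. The random signs in Proposition 3.1 come from Rio's treatment of integrated variances [12, Chapter 1], and Viennet [15] gave a related variance bound under absolute regularity. Medians of block estimates go back to [10]; Lovas and Tukora [7] obtain deviation bounds for such kernel estimates under strong mixing. The bandwidth rule is a local form of the reversed Lepski method of Liu and Gao [6], and a similar idea appears in [16]. The lower bounds combine Assouad's cube of signs with sequences that freeze for long periods, in the spirit of [1].

## 2. Notation, definitions and assumptions

Write $W_j=\phi(Y_j)$, and let $(X,W)$ be distributed as $(X_1,W_1)$. The norm on $\mathbb R^p$ is the maximum norm, $B(x,\rho)$ is the closed cube with centre $x$ and radius $\rho$, and $|A|$ is Lebesgue measure. The letters $c,C$ denote positive constants that do not depend on sample size, bandwidth or location.

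**Definition 2.1.** For $n\ge1$, $\alpha(n)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\sigma(Z_j,\,j\le k)$ and $B\in\sigma(Z_j,\,j\ge k+n)$. Also, $\alpha(0)=1/4$.

Each of the four kinds of mixing in [13] implies this one.

**Definition 2.2.** The $d$-dimensional Hausdorff content $\mathcal H^d_\infty(A)$ is the infimum of $\sum_i\rho_i^d$ over finite or countable covers of $A$ by cubes $B(x_i,\rho_i)$, $\rho_i>0$.

Thus $\mathcal H^0_\infty(A)<1$ forces $A=\emptyset$, and $|A|\le2^p\mathcal H^p_\infty(A)$. The content vanishes exactly when the $d$-dimensional Hausdorff measure does [8].

**Assumptions.** The set $J$ is compact, and $U$ is an open set containing it.

(H1) $\{Z_j\}$ is strictly stationary, and $\sum_n n^{a-1}\alpha(n)<\infty$ for some $a\ge1$.

(H2) On $U$, the law of $X$ has a density $f$ with $c\le f\le C$.

(H3) For some $s\in(1,\infty]$, $\mathrm E(|W|^s\mid X=x)\le C$ for almost all $x\in U$. For $s=\infty$, this means that $|W|\le C$ a.s. on $\{X\in U\}$.

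(H4) For some $\beta>0$ and each $x\in J$, there is a polynomial $P_x$ of degree less than $\beta$ such that $|r(y)-P_x(y)|\le C\|y-x\|^\beta$ for all $y\in U$.

**Remark 2.1.** Assumptions (A1), (A2), (A5)(iii), (A7) and (A8) of [13] imply (H1)–(H4) with $a=\beta=1$, for a sufficiently thin neighbourhood $U$ of $J$.

With $s/(s-1)=1$ for $s=\infty$, set
$$\lambda=\frac{s}{s-1}\Big(1+\frac1a\Big),\qquad \Lambda=\max(2,\lambda),\qquad \frac{\beta}{\gamma_d}=\beta\Lambda+p+\frac{p-d}{a}.\tag{2.1}$$

The estimate is built as follows. Let $K$ be a bounded probability density vanishing outside $B(0,1)$. Let $\mathbf u(y)$ be the column of the $R$ monomials of degree less than $\beta$. For $l\ge1$, put $h_l=2^{-l}$, choose a maximal $h_l$-separated subset $G_l$ of $J$, and let $z_l(x)$ be the first point of $G_l$ nearest to $x$. Then $\#G_l\le Ch_l^{-p}$, and $\|x-z_l(x)\|\le h_l$ on $J$.

For $z\in G_l$ and a block $I$ of $b$ consecutive indices, write $y_j=(X_j-z)/h_l$ and
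$$\hat A=\frac1{bh_l^p}\sum_{j\in I}K(y_j)\mathbf u(y_j)\mathbf u(y_j)^T,\qquad 
\hat g=\frac1{bh_l^p}\sum_{j\in I}W_jK(y_j)\mathbf u(y_j).\tag{2.2}$$
Set $\hat\theta=\hat A^{-1}\hat g$, or $0$ if $\hat A$ is singular. For $\beta\le1$, this is the kernel ratio estimate at $z$.

For an integer $\nu\ge5$, take $k=2\nu+1$, $b=\lfloor2^\nu/(2k)\rfloor$ and the blocks
$$I_i=\{2(i-1)b+1,\dots,(2i-1)b\},\qquad 1\le i\le k.$$
Let $\theta^{\rm med}_{\nu,l,z}$ be the coordinatewise median of the $k$ resulting vectors $\hat\theta$, and define
$$\hat r_{\nu,l}(x)=\mathbf u\big((x-z)/h_l\big)^T\theta^{\rm med}_{\nu,l,z},\qquad z=z_l(x).$$
For $\nu<5$, set $\hat r_{\nu,l}=0$. To choose $l$, put
$$D_{\nu,l}(x)=h_l^{-\beta}|\hat r_{\nu,l+1}(x)-\hat r_{\nu,l}(x)|,\qquad L_\nu=5+\max_{1\le l\le\sqrt\nu}\ \sup_{x\in J}D_{l^2,l}(x).$$
Let $\hat l(x)$ be the smallest integer $l\in[\sqrt\nu,\nu)$ with $D_{\nu,l}(x)>L_\nu$, or $\nu$ if there is none. Finally,
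$$\hat r_n(x)=\hat r_{\nu,\hat l(x)}(x),\qquad \nu=\lfloor\log_2n\rfloor.\tag{2.3}$$
Apart from $Z_1,\dots,Z_n$ and $\phi$, this estimate uses only $J$, $K$ and $\beta$.

## 3. Some preliminary results

Assumptions (H1)–(H4) are in force in Propositions 3.1–3.4. For a bounded Borel function $\xi$, put
$$\Sigma(\xi)=\sum_{j\ge0}\big|\operatorname{Cov}(\xi(Z_1),\xi(Z_{1+j}))\big|,$$
so that $\operatorname{Var}\sum_{j\le b}\xi(Z_j)\le2b\,\Sigma(\xi)$. Rio's inequality [11] states that, for square integrable $S,S'$ whose $\sigma$-fields have strong mixing coefficient at most $\alpha$,
$$|\operatorname{Cov}(S,S')|\le2\int_0^{2\alpha}Q_S(u)Q_{S'}(u)\,du,\tag{3.1}$$
where $Q_S(u)=\inf\{y\ge0:P(|S|>y)\le u\}$. Let $a^*=2a/(a-1)$, with $a^*=\infty$ if $a=1$.

**Proposition 3.1.** *Let $\xi_1,\dots,\xi_m$ be bounded, with $\xi_i\xi_{i'}=0$ for $i\ne i'$, and let $G=\sum_i|\xi_i(Z_1)|$. Then*
$$\sum_i\Sigma(\xi_i)\le C\|G\|_{a^*}^2,$$
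*where $C$ depends only on $a$ and the mixing coefficients.*

**Proof.** Fix $j$, and let $\varsigma_i=\pm1$ be the sign of $\operatorname{Cov}(\xi_i(Z_1),\xi_i(Z_{1+j}))$. For $\sigma\in\{-1,1\}^m$, put
$$S_\sigma=\sum_i\sigma_i\varsigma_i\xi_i(Z_1),\qquad S'_\sigma=\sum_i\sigma_i\xi_i(Z_{1+j}).$$
Both $|S_\sigma|$ and $|S'_\sigma|$ have the law of $G$. Averaging $\operatorname{Cov}(S_\sigma,S'_\sigma)$ over $\sigma$ and using (3.1) gives
$$\sum_i\big|\operatorname{Cov}(\xi_i(Z_1),\xi_i(Z_{1+j}))\big|\le2\int_0^{2\alpha(j)}Q_G^2(u)\,du.$$
Summation over $j$ yields the bound $2\int_0^1NQ_G^2$, where $N(u)=\#\{j\ge0:2\alpha(j)>u\}$. By (H1),
$$\int_0^1N^a=2\sum_{j\ge0}\big[(j+1)^a-j^a\big]\alpha(j)<\infty.$$
Hölder's inequality finishes the proof. □

Fix $l_0$ such that $B(x,h_{l_0})\subset U$ for all $x\in J$. A *site* is a pair $(l,z)$ with $l\ge l_0$ and $z\in G_l$, and its cube is $B(z,h_l)$. At a site, let $A=\mathrm E\hat A$, $g=\mathrm E\hat g$ and $\bar\theta=A^{-1}g$. Define $\bar r_l$ as $\hat r_{\nu,l}$ was defined, with $\bar\theta$ in place of the median.

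**Proposition 3.2.** (i) *$\sup_J|\bar r_l-r|\le Ch_l^\beta$ for $l\ge l_0$.*

(ii) *There is $c_1>0$ such that, at every site, if all entries of $\hat A-A$ and $\hat g-g$ are at most $c_1h_l^\beta$ in modulus, then all entries of $\hat\theta-\bar\theta$ are at most $h_l^\beta/R$ in modulus.*

**Proof.** By (H2), $A\succeq c\int K\mathbf u\mathbf u^T$, and the latter matrix is positive definite. With (H3), it follows that $A^{-1}$, $g$ and $\bar\theta$ are bounded uniformly over sites.

Write $P_z(z+h_ly)=\mathbf u(y)^T\theta^0$. Then
$$g-A\theta^0=\int K(y)\mathbf u(y)\,[(r-P_z)f](z+h_ly)\,dy=O(h_l^\beta).$$
Hence $\bar\theta-\theta^0=O(h_l^\beta)$, and (i) follows from (H4).

For small $c_1$, the hypothesis of (ii) makes $\hat A^{-1}$ uniformly bounded. The conclusion follows from $\hat\theta-\bar\theta=\hat A^{-1}[\hat g-g-(\hat A-A)\bar\theta]$. □

Put $V=1+|W|$. Each of the $R^2+R$ entries in (2.2) has the form $(bh_l^p)^{-1}\sum_{j\in I}\xi(Z_j)$, where
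$$|\xi|\le\|K\|_\infty V\,1\{X\in B(z,h_l)\}.$$
Truncate $V$ at $T_l=M_0h_l^{-\beta/(s-1)}$. For $s<\infty$, (H2) and (H3) give
$$\mathrm E|\xi|1\{V>T_l\}\le CM_0^{1-s}h_l^{p+\beta},$$
and for $s=\infty$ the left side vanishes once $M_0$ is large. By Markov's inequality, $M_0\ge1$ can be fixed so that, for all sites, entries and blocks,
$$P\Big(\Big|\sum_{j\in I}\big(\xi''(Z_j)-\mathrm E\xi''\big)\Big|>\tfrac12c_1bh_l^{p+\beta}\Big)\le\frac1{128(R^2+R)},\qquad \xi''=\xi1\{V>T_l\}.\tag{3.2}$$
Normalize the remaining part as $\xi^*=h_l^{\beta(\Lambda-2)/2}\,\xi1\{V\le T_l\}$. Then
$$\|\xi^*(Z_1)\|_{a^*}\le Ch_l^{p/a^*}.\tag{3.3}$$
Indeed, $\lambda\le2$ is equivalent to $a^*\le s$, and in that case (3.3) follows from (H2) and (H3). If $\lambda>2$, then
$$\|\xi1\{V\le T_l\}\|_{a^*}\le Ch_l^{p/a^*}T_l^{1-s/a^*},\qquad \frac{1-s/a^*}{s-1}=\frac{\lambda-2}2.$$

Define the variance index of a site by
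$$\tau_{l,z}=h_l^{-p}\max_\xi\Sigma(\xi^*),$$
the maximum being over the entries. Given $d\in[0,p]$ and $M\ge1$, call the site *heavy* if $h_l^p\tau_{l,z}^a>Mh_l^d$, and *light* otherwise. Let $O_{d,M}$ be the union, over the heavy sites, of the open cubes with centre $z$ and radius $2h_l$. This set is nonrandom.

**Proposition 3.3.** *For every family of sites with pairwise disjoint cubes, whatever their sizes,*
$$\sum h_l^p\,\tau_{l,z}^a\le C.\tag{3.4}$$
*Consequently $\mathcal H^d_\infty(O_{d,M})\le C/M$, with $C$ independent of $M$.*

**Proof.** It suffices to treat a finite family. Let $S$ be the sum in (3.4), which is finite by Proposition 3.1. At each site choose a maximizing entry, and apply Proposition 3.1 to the functions $\tau_{l,z}^{(a-1)/2}\xi^*$. Its left side equals $S$.

For $a=1$, its right side is bounded by (3.3). For $a>1$, we have $a^*(a-1)/2=a$, so (3.3) and disjointness give $\mathrm EG^{a^*}\le CS$. Thus $S\le CS^{1-1/a}$, proving (3.4).

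Now run through the heavy sites in order of increasing $l$, retaining a site whenever its cube misses all those already retained. Every heavy cube meets a retained cube at least as large. Hence the cubes $B(z,4h_l)$ of the retained sites cover $O_{d,M}$. For these sites, (3.4) gives $\sum h_l^d\le C/M$. □

**Proposition 3.4.** *Given $d$ and $M$, there are nonrandom integers $l_\nu\le\nu$ with $h_{l_\nu}^\beta\asymp(\nu2^{-\nu})^{\gamma_d}$ such that, a.s. for all large $\nu$,*
$$|\hat r_{\nu,l}(x)-\bar r_l(x)|\le h_l^\beta\qquad\text{for } l_0\le l\le l_\nu,\ x\in J\setminus O_{d,M}.$$

**Proof.** Say that a block *fails* at a site if the hypothesis of Proposition 3.2(ii) is violated. At a light site, $\tau_{l,z}\le M^{1/a}h_l^{(d-p)/a}$. Apply (3.2) to the parts $\xi''$ and Chebyshev's inequality to the truncated parts. The failure probability $p_0$ then satisfies
$$p_0\le\frac1{128}+\frac{C\tau_{l,z}}{b\,h_l^{p+\beta\Lambda}}\le\frac1{128}+\frac{CM^{1/a}}{b\,h_l^{\beta/\gamma_d}}.$$
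Let $l_\nu$ be the largest $l$ with $bh_l^{\beta/\gamma_d}\ge M_1$, where $M_1\ge1$ is so large that this inequality implies $p_0\le1/64$. Since $b\asymp2^\nu/\nu$ and $\beta/\gamma_d\ge p+2\beta$, the stated properties of $l_\nu$ hold. Moreover, there are at most $Cb^{p/(p+2\beta)}$ sites with $l\le l_\nu$.

Fix one of them that is light. Let $\chi_i$ indicate failure of $I_i$, and put
$$N_i=\chi_1+\dots+\chi_i,\qquad H_i(y)=P\big(y+\mathrm{Bin}(k-i,p_0)>k/2\big).$$
Then
$$\mathrm EH_i(N_i)-\mathrm EH_{i-1}(N_{i-1})=\operatorname{Cov}\big(\chi_i,\ H_i(N_{i-1}+1)-H_i(N_{i-1})\big)\le\alpha(b),$$
because the second argument lies in $[0,1]$ and depends only on earlier blocks. Summing over $i$,
$$P(N_k>k/2)\le2^kp_0^{k/2}+k\alpha(b)\le4^{-k}+Ck/b.$$
Here $\alpha(b)\le C/b$, since $\alpha$ is nonincreasing and summable.

The quantities $b^{p/(p+2\beta)}(4^{-k}+k/b)$ are summable in $\nu$. By the Borel–Cantelli lemma, a.s. for large $\nu$, fewer than half of the blocks fail at every light site with $l\le l_\nu$. At such a site, each coordinate of the median is within $h_l^\beta/R$ of that of $\bar\theta$. Finally, $(l,z_l(x))$ is light whenever $x\in J\setminus O_{d,M}$. □

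The last proposition supplies the examples. In them, $q=1$ and $Y=W$.

Fix a probability density $f$ on $\mathbb R^p$ and a countable set of *types* $\iota$. Each type has a weight $\pi_\iota>0$, a duration $\ell_\iota\ge1$, and a law $Q_\iota$ for $(X,W)$ whose $X$-marginal has density $f_\iota$. Assume that $\sum\pi_\iota f_\iota\le f$, and put $\Pi=\sum\pi_\iota\le1$. Let $Q_0$ be the law under which $W$ is uniform on $[-1,1]$, and $X$ is independent of $W$ with density
$$\frac{f-e^{-\Pi}\sum\pi_\iota f_\iota}{1-\Pi e^{-\Pi}}.$$

For each type, take an independent Poisson process on $\mathbb R$ of rate $\pi_\iota/\ell_\iota$, whose points carry independent marks of law $Q_\iota$. A point at $t$ is *active* at the integers in $[t,t+\ell_\iota)$. If exactly one point is active at time $j$, let $Z_j$ be its mark. Otherwise, let $Z_j$ be the $j$th term of an independent i.i.d. sequence of law $Q_0$.

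**Proposition 3.5.** *This sequence is strictly stationary, with marginal law*
$$e^{-\Pi}\sum\pi_\iota Q_\iota+(1-\Pi e^{-\Pi})Q_0.$$
*In particular, $X$ has density $f$. Moreover, for $a\ge1$, $\sum_nn^{a-1}\alpha(n)\le\sum_\iota\pi_\iota\ell_\iota^a$.*

**Proof.** Stationarity is clear. The numbers of active points of the various types are independent Poisson variables with means $\pi_\iota$, which gives the marginal law.

Rebuild $(Z_j)_{j\ge k+n}$ while ignoring all points $t\le k$. The result is independent of $(Z_j)_{j\le k}$. It differs from the original only if some point $t\le k$ is active at time $k+n$. Hence $\alpha(n)\le\sum_{\iota:\,\ell_\iota>n}\pi_\iota$. Multiply by $n^{a-1}$ and sum. □

## 4. Main results and concluding remarks

**Theorem 4.1.** *Assume (H1)–(H4), and let $\hat r_n$ be given by (2.3). For every $d\in[0,p]$ and $\varepsilon>0$, there is a nonrandom compact set $J_{d,\varepsilon}\subset J$, depending on the law of the sequence, such that $\mathcal H^d_\infty(J\setminus J_{d,\varepsilon})<\varepsilon$ and*
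$$\sup_{x\in J_{d,\varepsilon}}|\hat r_n(x)-r(x)|=O\big((\log n/n)^{\gamma_d}\big)\quad\text{a.s.}$$
*For $d=0$, one may take $J_{d,\varepsilon}=J$.*

**Proof.** Take $J_{d,\varepsilon}=J\setminus O_{d,M}$, with $M$ so large that Proposition 3.3 gives content less than $\min(\varepsilon,1)$. For $d=0$, the removed set is then empty.

Put $D_l=h_l^{-\beta}\sup_J|\bar r_{l+1}-\bar r_l|$ and $D=\limsup D_l$, which is finite by Proposition 3.2(i). Apply Proposition 3.4 first with $d=0$ and nothing removed. Since $l_\nu$ grows linearly in $\nu$, it gives
$$\Big|\sup_{x\in J}D_{l^2,l}(x)-D_l\Big|\le2$$
a.s. for all large $l$. Therefore $L_\nu$ increases a.s. to a finite limit $L_\infty\ge D+3$.

Next apply Proposition 3.4 with the given $d$ and $M$. Almost surely, for large $\nu$, all $x\in J_{d,\varepsilon}$ and $\sqrt\nu\le l<l_\nu$,
$$D_{\nu,l}(x)\le D_l+2\le D+\tfrac52\le L_\nu.$$
Hence $\hat l(x)\ge l_\nu$. By the definition of $\hat l(x)$,
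$$|\hat r_n(x)-\hat r_{\nu,l_\nu}(x)|\le L_\infty\sum_{l\ge l_\nu}h_l^\beta\le CL_\infty h_{l_\nu}^\beta.$$
Propositions 3.2(i) and 3.4 also give $|\hat r_{\nu,l_\nu}(x)-r(x)|\le Ch_{l_\nu}^\beta$. Since $h_{l_\nu}^\beta\asymp(\log n/n)^{\gamma_d}$, the theorem follows. □

In the converse, an *estimate* is any sequence of Borel functions $\tilde r_n(x;Z_1,\dots,Z_n)$. It may depend on $a,s,\beta,d$ and $f$. Probabilities of events not known to be measurable are inner probabilities.

**Theorem 4.2.** *Let $J$ have interior points, and fix $a\ge1$, $s\in(1,\infty]$, $\beta>0$, an estimate $\tilde r_n$ and positive numbers $\psi_n$.*

(i) *Let $0<d\le p$, and suppose that $\psi_n(\log n/n)^{\gamma_d}$ is unbounded. There is a sequence satisfying (H1)–(H4) for which*
$$P\Big(\limsup_n\ \psi_n\sup_{J'}|\tilde r_n-r|=\infty\Big)\ge\frac12$$
*for every nonrandom compact $J'\subset J$ with $\mathcal H^d_\infty(J\setminus J')<\varepsilon_0$. Here $\varepsilon_0>0$ depends only on $J$ and $d$.*

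(ii) *Let $0\le d\le p$, and suppose that $\psi_nn^{-\gamma_d}$ is unbounded. There is a sequence satisfying (H1)–(H4) for which, with positive probability,*
$$\mathcal H^d_\infty\Big\{x\in J:\limsup_n\psi_n|\tilde r_n(x)-r(x)|=\infty\Big\}>0.$$

**Proof.** *Geometry.* Choose a compact set $\Gamma$ in the interior of $J$, carrying a probability measure $\mu$ with
$$c\rho^d\le\mu(B(x,\rho))\le C\rho^d\qquad(x\in\Gamma,\ 0<\rho\le1).$$
One may take a point if $d=0$ and a cube if $d=p$. Otherwise take a scaled product of $p$ symmetric Cantor sets of ratio $2^{-p/d}$, with its natural measure [8]. It follows that $\mu(A)\le C\mathcal H^d_\infty(A)$ for Borel sets $A$.

In this proof, bandwidths $h_i$ are defined from sample sizes $n_i\uparrow\infty$ by
$$n_ih_i^{\beta/\gamma_d}=\kappa\log n_i\quad\text{in case (i)},\qquad n_ih_i^{\beta/\gamma_d}=1\quad\text{in case (ii)}.\tag{4.1}$$
The constant $\kappa>0$ is fixed below. The hypothesis on $\psi_n$ allows the $n_i$ to be chosen so that $\psi_{n_i}h_i^\beta\ge4^i$, with all $h_i$ as small as required.

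Let $\mathcal Z_i$ be a maximal $3h_i$-separated subset of $\Gamma$. Its cardinality is $m_i\asymp h_i^{-d}$, and the cubes $B(z,h_i)$, $z\in\mathcal Z_i$, are disjoint and lie in $J$. Write $B'_z=B(z,h_i/2)$.

*The sequences.* Let $U\supset J$ be bounded and open, and let $f$ be a Lipschitz density equal to a constant $f_0>0$ on $U$. Choose a smooth $\varphi$ supported in the interior of $B(0,1)$, with $0\le\varphi\le1/2$ and $\varphi=1/2$ on $B(0,1/2)$. Put
$$(t_i,\eta_i)=(1,h_i^\beta)\ \text{ if }\lambda\le2,\qquad (t_i,\eta_i)=(h_i^{-\beta/(s-1)},1)\ \text{ if }\lambda>2.$$
Powers of $t_i=1$ are read as $1$ when $s=\infty$.

Apply Proposition 3.5 with types $(i,z)$, $z\in\mathcal Z_i$, whose weights and durations are
$$\pi_i=2^{-i}f_0(2h_i)^pt_i^{-s},\qquad \ell_i=(h_i^{d-p}t_i^s)^{1/a}.$$
Given signs $\omega=(\omega_{i,z})$, the marks are as follows. The variable $X$ is uniform on $B(z,h_i)$, and $W=t_i\varsigma+\zeta$, where $\zeta$ is independent and uniform on $[-1,1]$, and
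$$P(\varsigma=\pm1\mid X)=\tfrac12\big[1\pm\omega_{i,z}\eta_i\varphi((X-z)/h_i)\big].$$

The condition $\sum\pi_\iota f_\iota\le f$ holds, and $m_i\pi_i\ell_i^a\le C2^{-i}$. This gives (H1) and (H2). For $s<\infty$,
$$\mathrm E(|W|^s\mid X)\le1+\sum_i2^{-i}t_i^{-s}(t_i+1)^s\le1+2^s,$$
while $|W|\le2$ for $s=\infty$. Thus (H3) holds. Since $t_i^{1-s}\eta_i=h_i^\beta$,
$$r(x)=e^{-\Pi}\sum_i2^{-i}h_i^\beta\sum_{z\in\mathcal Z_i}\omega_{i,z}\,\varphi((x-z)/h_i).\tag{4.2}$$
The inner sums, multiplied by $h_i^\beta$, have uniformly bounded Hölder norms of order $\beta$. Hence (H4) holds too.

*Reduction to signs.* Fix $i$, abbreviate $\omega_{i,z}$ to $\omega_z$, and let $r^{(i)}$ be (4.2) without its $i$th term. On $B'_z$,
$$r-r^{(i)}=\omega_z\epsilon_i,\qquad\epsilon_i=e^{-\Pi}2^{-i-1}h_i^\beta,$$
and $\psi_{n_i}\epsilon_i\to\infty$. Put $\hat\omega_z=1$ if $\tilde r_{n_i}\ge r^{(i)}$ on at least half of the $\mu$-mass of $B'_z$, and $\hat\omega_z=-1$ otherwise. With $F_i=\{x\in\Gamma:|\tilde r_{n_i}(x)-r(x)|\ge\epsilon_i\}$,
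$$\hat\omega_z\ne\omega_z\quad\Longrightarrow\quad\mu(F_i\cap B'_z)\ge\tfrac12\mu(B'_z).\tag{4.3}$$

The first $n_i$ observations involve the Poisson process of type $(i,z)$ only through its restriction $\mathcal D_z$ to $(-\ell_i,n_i]$. Let $p_\pm$ be the densities of $\mathcal D_z$ under $\omega_z=\pm1$. The two mark laws have Hellinger affinity at least $1-\eta_i^2$. Conditioning on the number of points therefore gives
$$\int\sqrt{p_+p_-}\ \ge\ \exp\{-(n_i+\ell_i)\pi_i\eta_i^2/\ell_i\}.$$
By (2.1), $\eta_i^2h_i^pt_i^{-s}/\ell_i=h_i^{\beta/\gamma_d}$; in particular, $\ell_ih_i^{\beta/\gamma_d}\le1$. The Cauchy–Schwarz inequality now yields
$$e_i:=\int\frac{p_+p_-}{p_++p_-}\ \ge\ \frac12\Big(\int\sqrt{p_+p_-}\Big)^2\ \ge\ c\exp\big(-C_1n_ih_i^{\beta/\gamma_d}\big),\tag{4.4}$$
where $C_1=2^{p+1}f_0$. By translation, $e_i$ is the same for every $z\in\mathcal Z_i$.

Make all signs independent and fair. Let $\mathcal G$ be generated by the $\mathcal D_z$, the signs and Poisson processes of all stages other than $i$, and the auxiliary i.i.d. sequence. The $\hat\omega_z$ are $\mathcal G$-measurable. Given $\mathcal G$, the $\omega_z$ are independent, and the law of $\omega_z$ depends only on $\mathcal D_z$.

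Obtain $\omega'$ from $\omega$ by drawing the stage-$i$ signs afresh from this conditional law, and put $\Delta=\{z\in\mathcal Z_i:\omega'_z\ne\omega_z\}$. Given $\mathcal G$, the pair $(\omega,\omega')$ is exchangeable. Given $\omega$, the points of $\mathcal Z_i$ belong to $\Delta$ independently, each with probability $e_i$. The same is therefore true given $\omega'$.

*Proof of* (ii). If $z\in\Delta$, then $\hat\omega_z$ differs from one of $\omega_z,\omega'_z$. Hence $P(\hat\omega_z\ne\omega_z)\ge e_i/2\ge c$, by (4.1) and (4.4). By (4.3),
$$\mathrm E\mu(F_i)\ge cm_ih_i^d\ge c.$$
Fatou's lemma for bounded variables gives $\mathrm E\mu(\limsup F_i)\ge c$. Thus, for some fixed $\omega$, $\mu(\limsup F_i)>0$ with positive probability. Since $\mu\le C\mathcal H^d_\infty$ and $\psi_{n_i}\epsilon_i\to\infty$, part (ii) follows.

*Proof of* (i). The set $J'$ may depend on $\omega$, so all large sets of signs must be handled at once. Choose $\kappa$ with $C_1\kappa<d\gamma_d/\beta$. Then (4.1) and (4.4) give $m_ie_i\to\infty$. Define
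$$u_i(\omega)=\min_{S\subset\mathcal Z_i,\ \#S\ge3m_i/4}P_\omega(\hat\omega_z\ne\omega_z\text{ for some }z\in S),$$
where $P_\omega$ denotes probability for fixed signs. Let $S(\omega)$ be the first minimizer in a fixed ordering.

By Chebyshev's inequality, with probability tending to one,
$$\#\Delta\ge0.8\,m_ie_i,\qquad\#(\Delta\setminus S(\omega))\le0.3\,m_ie_i,\qquad\#(\Delta\setminus S(\omega'))\le0.3\,m_ie_i.$$
On this event, $\Delta\cap S(\omega)\cap S(\omega')\ne\emptyset$. Consequently $\hat\omega$ disagrees with $\omega$ somewhere on $S(\omega)$, or with $\omega'$ somewhere on $S(\omega')$. Each alternative has probability $\mathrm Eu_i$, so $\liminf\mathrm Eu_i\ge1/2$. By Fatou's lemma, some $\omega$ satisfies $\limsup u_i(\omega)\ge1/2$. Fix it.

Let $\mathcal H^d_\infty(J\setminus J')<\varepsilon_0$, and put
$$S_i=\{z\in\mathcal Z_i:\mu(B'_z\setminus J')<\tfrac12\mu(B'_z)\}.$$
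Since $\mu(\Gamma\setminus J')\le C\varepsilon_0$, at most $C\varepsilon_0h_i^{-d}$ points of $\mathcal Z_i$ lie outside $S_i$. For small $\varepsilon_0$, therefore, $\#S_i\ge3m_i/4$ for every $i$.

By (4.3), a wrong sign in $S_i$ implies $F_i\cap J'\ne\emptyset$. Such an error has probability at least $u_i(\omega)$, so it occurs for infinitely many $i$ with probability at least $1/2$. As $\psi_{n_i}\epsilon_i\to\infty$, part (i) follows. □

**Corollary 4.3.** *For $\gamma_0\le\delta<\gamma_p$, put*
$$d(\delta)=p-a(\beta/\delta-\beta\Lambda-p).$$
*Under (H1)–(H4), there is a nonrandom set of Hausdorff dimension at most $d(\delta)$ such that, a.s., $n^\delta|\hat r_n(x)-r(x)|\to0$ at every point of $J$ outside it. If $J$ has interior points and $0\le d<d(\delta)$, no estimate has this property with $d$ in place of $d(\delta)$ for all sequences satisfying (H1)–(H4), even if the set may be random.*

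**Proof.** Note that $\gamma_{d(\delta)}=\delta$ and that $\gamma_d$ is strictly increasing in $d$. Take $d_j\downarrow d(\delta)$ with $d(\delta)<d_j\le p$. By Theorem 4.1, the set $\bigcap_{j,m}(J\setminus J_{d_j,1/m})$ has the required properties. For the converse, apply Theorem 4.2(ii) with $\psi_n=n^\delta$ and a dimension strictly between $d$ and $d(\delta)$. □

**Remark 4.1.** The conditions of [13, Theorem 4.1] on the truncation levels $B_n$ and the bandwidth $h$ imply
$$n^{1/s}=o(B_n),\qquad\psi_nB_n=o(n^{1/2}h^p),\qquad\psi_nh\to0.$$
Hence $\psi_n=o(n^{(s-2)/(2s(p+1))})$. In that setting $a=\beta=1$, and
$$\gamma_d=\frac1{2s/(s-1)+2p-d}\ \ge\ \gamma_0>\frac{s-2}{2s(p+1)}.$$
Thus $\hat r_n$ admits, on all of $J$ and without (A3), every norming factor allowed there.

For example, let $\phi$ be bounded and $p=a=\beta=1$. The optimal exponent on the whole of an interval is $1/4$. For $1/4\le\delta<1/3$, the rate $n^{-\delta}$ holds outside a set of dimension at most $4-1/\delta$, and this bound is sharp. The rate $(\log n/n)^{1/3}$ of independent observations holds uniformly outside a set of arbitrarily small length.

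**Remark 4.2.** Under a pair condition of the kind used in [3], nothing need be removed. Assume (H2)–(H4) with $2<s<\infty$, and let the stationary sequence satisfy $\alpha(n)=O(n^{-(2s-2)/(s-2)})$. Suppose that, for some $j_0$, all $j\ge j_0$ and all cubes $B\subset U$,
$$\mathrm E\big[(1+|W_1W_{1+j}|)1_B(X_1)1_B(X_{1+j})\big]\le C|B|^2.$$
Then (H1) holds with $a=s/(s-2)$, so that $\Lambda=2$. Put $v=h_l^p$. The covariances in $\Sigma(\xi^*)$ are $O(v)$ for $j<j_0$ and $O(v^2)$ for $j\ge j_0$. By (3.1) and Hölder's inequality, they are also $O(v^{2/s}j^{-2+2/s})$.

Splitting the sum at $j=1/v$ shows that $\tau_{l,z}$ is bounded. Hence $O_{p,M}$ is empty for large $M$. The same estimate $\hat r_n$ therefore attains $(\log n/n)^{\beta/(2\beta+p)}$ a.s. on all of $J$, under a mixing exponent that does not depend on $p$.

**Remark 4.3.** The ordinary ratio estimate $r_n$ does not attain these rates, even after a set is removed. Let $a=\beta=1$, $s<\infty$ and $|J|>0$. Let $r_n$ use any bounded probability kernel $K$ and bandwidths $h\to0$.

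In Proposition 3.5, take $f$ as in the proof of Theorem 4.2 and types $i\ge1$ with $\pi_i=c_0i^{-2}2^{-i}$ and $\ell_i=2^i$. The marks have $X$ uniform on $J$ and $W=\pm2^{i/s}+\zeta$, with an independent fair sign. Choose $c_0$ so small that the construction applies and $\Pi\le1/8$. Then (H1)–(H4) hold and $r\equiv0$.

Put $n=i^24^i$. With probability bounded away from zero, the first positive point of type $i$ lies in $(0,n/2]$. Given its position, another point is active at any specified time with probability at most $\Pi$. So, with conditional probability at least $3/4$, it is the only active point at $\ell_i/2$ or more times.

Let $(X^*,W^*)$ be its mark, which is independent of everything else. Choose $y_0$ with $K(y_0)>0$, and set $x=X^*+hy_0$. For any compact $J'\subset J$ of positive measure, $P(x\in J')\to|J'|/|J|$.

Integrating over $X^*$ shows that the other observations contribute $O(nh^p)$, in expectation, to $\sum_{j\le n}K((x-X_j)/h)$. By the symmetry of $W^*$, with conditional probability at least $1/2$ they do not reduce the modulus of its contribution to the numerator. Markov's inequality now shows that, for large $i$ and with probability bounded away from zero,
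$$\sup_{J'}|r_n-r|\ \ge\ \frac{c\,2^{i/s}\ell_i}{\ell_i+nh^p}\ \ge\ c\min\big\{1,\ n^{-(s-1)/(2s)}h^{-p}(\log n)^{-2}\big\}.$$
This happens infinitely often with positive probability. Under the bias condition $n^\delta h\to0$ of [13], the rate $n^{-\delta}$ therefore fails for every $\delta>(s-1)/(2s(p+1))$. This threshold is smaller than $\gamma_0$.

**Remark 4.4.** The sets $J_{d,\varepsilon}$ are not needed to compute the estimate, and no procedure for locating them is claimed. The smoothness $\beta$ is taken as known, and nonsummable mixing coefficients are not treated. The logarithm in Theorem 4.1 is shown to be necessary only for $d>0$ and nonrandom sets. For $d=0$, or for random sets, Theorem 4.2(ii) establishes optimality of the exponent.
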